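# Learning to Perform Tasks from Traces: The Mistake Exponent of Every Library over a Finite Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns a task from a teacher's traces does not have to identify the task. It only has to choose valid inputs. We determine how many corrections this takes. Tasks have $n$ visible nodes and any number of hidden ones, and are built from an arbitrary library of relations over a finite domain. We count traces and do not limit computation. For every such library the optimal mistake bound is either $2^{\Theta(n)}$ or $n^{k\pm o(1)}$, where the integer $k$ is an explicit invariant of the library. Performing a task can be exponentially cheaper than modeling it. The $o(1)$ cannot be removed: for the order relation on two objects the bound is $o(n^2)$, yet it is at least the Ruzsa–Szemerédi function. Boolean libraries fall into exactly four regimes.

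Keywords: apprenticeship learning, mistake bounds, task graphs, polymorphisms

## 1. Introduction

Walsh, Littman and Borgida [19] describe a web-service task by a graph. Its nodes hold objects, and its edges assert relations drawn from a library $\mathcal M$. An agent attempts the task repeatedly, and after each failure a teacher shows it a correct trace. For binary relations on $n$ nodes they prove that $O(n^2|\mathcal M|)$ traces suffice. In their experiments, tasks with up to 231 nodes needed at most seven.

Their protocol charges the agent both for mispredicting the task and for giving a service the wrong inputs. We call these two requirements *modeling* and *performing*. A user who delegates a task cares about the second, but the known guarantees come from meeting the first. Since a task usually has many valid executions, an agent might perform it perfectly while knowing little about it. This leaves a basic question: given a library, how many traces does performing take?

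We answer this question, up to a factor $n^{o(1)}$ in the polynomial case, for every library over a finite domain. Relations may have any arity. Tasks may also involve intermediate values that never appear in a trace, such as a comparison that the user makes mentally.

The answer depends on one kind of configuration. Suppose the library can express two rules that each fire when $m$ conditions hold, and that then demand incompatible values for the same input. An adversary can use them to force $n^{m+1-o(1)}$ mistakes. Our main theorem says that nothing else affects the exponent. If no such pair exists with $k$ conditions, then $O(n^k+n\log n)$ mistakes suffice.

The corresponding question for modeling is answered by the theory of algebras with few subpowers [3, 12], and the answers can be far apart. Consider tasks made of implications and requirements of the form "at least one of these $r$ options is selected", with $r\ge3$. Modeling them takes $\Omega(n^r)$ mistakes, and exponentially many if $r$ is unbounded. Performing them takes $\Theta(n^2)$ in both cases. General results on learning from demonstrations [13] bound the mistakes by the logarithm of the number of hypotheses, so they do not detect this gap.

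Section 2 defines the problem and states the main theorem. Sections 3 and 4 prove its lower and upper bounds. Section 5 works out all Boolean libraries, and Section 6 treats sequences of services and randomized agents. One algebraic lemma is proved in the appendix.

## 2. Terminology and Representation

Throughout, $D$ is a finite set of at least two objects. A *library* $\mathcal M$ is a finite or infinite set of relations on $D$ that includes equality. Constants in asymptotic notation may depend on $\mathcal M$. We write $[m]=\{1,\dots,m\}$.

### 2.1. Formal Problem Description

**Definition 1.** A *task graph* has *visible* nodes $1,\dots,n$ and finitely many *hidden* nodes. Each edge either applies a relation of $\mathcal M$ to a tuple of nodes or fixes one node to an object. A *valid trace* is an assignment to the visible nodes that can be extended to the hidden nodes so that all edges hold. A relation is *definable* if it is the set of valid traces of a task graph.

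**Definition 2.** In the *performance problem* the agent knows $\mathcal M$ and $n$, but not the set $R^*\subseteq D^n$ of valid traces. Each episode supplies a *prefix*: values for an initial segment of the nodes that extend to a valid trace. The agent completes the prefix. If its completion is not in $R^*$, it has made a *mistake*, and the teacher shows it some valid completion of the same prefix.

The *optimal mistake bound* $B(n)$ is the least number of mistakes that a deterministic agent can guarantee against all tasks, prefixes and teachers.

This is the input-selection requirement of [19] without the requirements to predict. Our upper bounds let the length of the prefix vary between episodes. Our lower bounds keep it fixed.

### 2.2. Switches and Conflicts

A *block* is a tuple of nodes. The letters $P_j$ and $Z$ denote powers of $D$, the value sets of blocks. For $Q\subseteq P_1\times\dots\times P_m\times Z$, write
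$$Q[p]=\{b:(p,b)\in Q\}.$$
Given *on* values $a=(a_1,\dots,a_m)$ and *off* values $o_1,\dots,o_m$, let $a^T$ be $a$ with $a_j$ replaced by $o_j$ for every $j\in T$.

**Definition 3.** A *switch of order $m$* is a definable relation $C\subseteq P_1\times\dots\times P_m\times Z$, together with on and off values, a *setting* $b\in Z$ and an *alternative* $b'\in Z$, such that
$$b\in C[a],\qquad b,b'\in C[a^T]\ \text{ for every nonempty }T\subseteq[m].$$
Two switches $C_0,C_1$ of order $m$, with on values $a,\tilde a$, form a *conflict* if the setting of each is the alternative of the other and $C_0[a]\cap C_1[\tilde a]=\emptyset$.

The *conflict degree* $\kappa(\mathcal M)$ is the least $k\ge1$ for which there is no conflict of order $k$. It is $\infty$ if there is no such $k$.

For example, on $\{0,1\}$ the relation $z\le p$ forces $z=0$ when $p=0$, and $q\le z$ forces $z=1$ when $q=1$. These form a conflict of order 1.

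**Theorem 1.** *Let $\mathcal M$ be a library over a finite domain.*

1. *If $\kappa(\mathcal M)=k$ is finite, then*
$$n^k\,2^{-O(\sqrt{\log n})}\ \le\ B(n)\ \le\ O(n^k+n\log n).$$
2. *If $\kappa(\mathcal M)=\infty$, then $B(n)=2^{\Theta(n)}$.*

The lower bounds are Proposition 1, and the polynomial upper bound is Proposition 2. The bound $B(n)\le|D|^n$ follows by memorizing traces.

### 2.3. Closed Sets

An *operation* will always mean an idempotent polymorphism of $\mathcal M$. This is a map $f:D^r\to D$ with $f(x,\dots,x)=x$ that preserves every relation of $\mathcal M$ when applied coordinatewise. A subset of a power of $D$ is *closed* if all operations preserve it. We use the classical theorem that a nonempty relation is definable if and only if it is closed [5, 10].

Intersections and projections of closed sets are closed. By idempotence, $Q[p]$ is closed whenever $Q$ is. The least closed set containing $X$, written $\langle X\rangle$, consists of the values of operations on members of $X$.

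Let $F$ be the set of binary operations, viewed as a subset of $D^{D\times D}$. It is the closed set generated by the two projections $x$ and $y$. For any $b,b'\in Z$, the *evaluation map* $e\mapsto e(b,b')$ commutes with all operations and sends $F$ onto $\langle b,b'\rangle$.

## 3. Forcing Mistakes

Each lower bound hides one independent bit per episode.

**Lemma 1.** *Let $\mathcal T$ be a finite set. Suppose there are tasks $R_s$ on $n$ visible nodes, for $s\in\{0,1\}^{\mathcal T}$, and a prefix for each $t\in\mathcal T$, such that:*

1. *prefix $t$ has a completion in $R_s$ that depends only on $t$ and $s_t$;*
2. *no completion of prefix $t$ lies in both $R_s$ and $R_{s'}$ when $s_t\ne s'_t$.*

*Then $B(n)\ge|\mathcal T|$.*

*Proof.* Present the prefixes in turn. By (2), some value of $s_t$ makes the agent's answer invalid whatever the other bits are. Fix that value and show the completion from (1). All feedback is consistent with the resulting $R_s$. □

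A trace reveals every node at once, so the bits must be arranged to prevent it from revealing many of them. Let $\mathrm{RS}(N)$ be the largest number of triangles in a tripartite graph on $N$ vertices in which each edge lies in exactly one triangle. Ruzsa and Szemerédi [17], using Behrend's construction [2], proved
$$N^2\,2^{-O(\sqrt{\log N})}\le \mathrm{RS}(N)=o(N^2).$$

**Proposition 1.**

1. *Every library has $B(n)\ge\lfloor n/3\rfloor$.*
2. *A conflict of order $m\ge1$ gives $B(n)\ge n^{m+1}2^{-O(\sqrt{\log n})}$.*
3. *Conflicts of all orders give $B(n)=2^{\Omega(n)}$.*

*Proof.* We apply Lemma 1 three times. Unused nodes are left unconstrained.

(1) For each $t\le n/3$, take supplied nodes $p_{t,0},p_{t,1}$ and a chosen node $z_t$, with the edge $z_t=p_{t,s_t}$. Prefix $t$ makes $p_{t,0}$ and $p_{t,1}$ different and makes every other pair equal.

(2) Let $C_0,C_1$ be the switches and $b_0,b_1$ their settings. Take a graph attaining $\mathrm{RS}(N)$, with parts $V_0,V_1,V_2$. For each switch $C_i$, supply one copy of its first block for each vertex of $V_i$, and $N$ copies of each of its blocks $2,\dots,m$. The agent chooses one $Z$-block for each vertex of $V_2$. This uses $O(N)$ visible nodes.

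Let $\mathcal T$ consist of all $t=(v_0,v_1,z,h)$ where $v_0v_1z$ is a triangle and $h\in[N]^{m-1}$. For each $t$, the task $R_s$ applies $C_{s_t}$ to its copies indexed by $v_{s_t}$ and $h$, and to block $z$. Prefix $t$ turns on the copies indexed by $v_0,v_1,h$ and turns off all others. Call a constraint *active* if all $m$ of its supplied blocks are on. An inactive constraint accepts both $b_0$ and $b_1$.

The edges $v_0z$ and $v_1z$ lie in only one triangle, so the only active constraint at $z$ is the one belonging to $t$. Since the switches conflict, condition (2) of Lemma 1 holds.

For condition (1), put $b_{s_t}$ at $z$. No other $z'\in V_2$ is adjacent to both $v_0$ and $v_1$. Put $b_1$ at $z'$ if it is adjacent to $v_1$, and $b_0$ otherwise. This satisfies every active constraint regardless of the other bits. Hence the adversary forces $\mathrm{RS}(N)N^{m-1}$ mistakes.

(3) We first make the block sizes independent of $m$. In $F^m\times F$, use $x$ as every on value and $y$ as every off value. Let $C_0$ be generated by the tuples that Definition 3 requires for setting $x$ and alternative $y$. Define $C_1$ likewise with setting $y$ and alternative $x$.

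These two switches conflict. Indeed, suppose both accepted $e\in F$ when on. Applying evaluation maps block by block would show that both switches of the given order-$m$ conflict accept $e(b_0,b_1)$ when on.

Now supply blocks $(j,0)$ and $(j,1)$ for $j\in[m]$, and let the agent choose one block $z$. For each $t\in\{0,1\}^m$, apply $C_{s_t}$ to $(1,t_1),\dots,(m,t_m),z$. Prefix $t$ turns on exactly these supplied blocks, so only its own constraint is active. This forces $2^m$ mistakes on $(2m+1)|D|^2$ nodes. □

## 4. Learning Without Conflicts

In this section we assume that there is no conflict of order $k$, where $k\ge1$. The agent will keep a small summary of the traces it has seen. The summary need not determine the task. We show that it still permits an answer that can be wrong only if the teacher's correction enlarges the summary.

### 4.1. A Compromise Operation

The absence of conflicts yields a uniform way to combine a value known to be valid with one that is merely plausible.

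**Lemma 2.** *There is an operation $w\in F$ with the following property. Let $Q\subseteq P_1\times\dots\times P_k\times Z$ and $S\subseteq Z$ be closed, and let $a\in P_1\times\dots\times P_k$. Suppose that:*

*(A) for every $j\in[k]$ and $e\in S$, some $p$ that differs from $a$ at most in position $j$ has $e\in Q[p]$;*

*(B) some $p$ has $S\subseteq Q[p]$.*

*Then $w(b,e)$ and $w(e,b)$ lie in $Q[a]$ for all $b\in Q[a]\cap S$ and $e\in S$.*

The proof is in Appendix A. Fix such a $w$.

A nonempty closed $S'\subseteq S$ is an *ideal* of the closed set $S$ if it contains $w(b,e)$ and $w(e,b)$ for all $b\in S'$ and $e\in S$. Write $S'\trianglelefteq S$ if $S'$ is reached from $S$ by a chain of sets, each an ideal of the previous one. This is a form of absorption in the sense of Barto and Kozik [1].

**Lemma 3.**

1. *Every nonempty closed $S$ has a least subset $\operatorname{core}(S)\trianglelefteq S$.*
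2. *Let $g\in\operatorname{core}(F)$, $S'\trianglelefteq S$ and $b,b'\in S$. If $b$ or $b'$ lies in $S'$, then $g(b,b')\in S'$.*
3. *$\operatorname{core}\langle b,b'\rangle=\{g(b,b'):g\in\operatorname{core}(F)\}$.*

*Proof.* (1) Take two chains of ideals $S=U_0\supseteq U_1\supseteq\cdots$ and $S=V_0\supseteq V_1\supseteq\cdots$. If $u\in U_{i+1}\cap V_j$ and $v\in U_i\cap V_{j+1}$, then $w(u,v)\in U_{i+1}\cap V_{j+1}$. By induction, every $U_i\cap V_j$ is nonempty. Intersecting the second chain with the last member of the first therefore extends the first chain. So the finitely many sets $S'\trianglelefteq S$ are closed under intersection.

(2) Pull the chain for $S'$ back along $e\mapsto e(b,b')$. Every preimage contains $x$ or $y$, so the preimages form a chain of ideals from $F$. Its last member contains $\operatorname{core}(F)$.

(3) The evaluation map is onto $\langle b,b'\rangle$. Hence both images and preimages of chains of ideals are chains of ideals, which gives the two inclusions. □

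The next lemma extends Lemma 2 from $k$ blocks to any number of nodes.

**Lemma 4.** *Let $Q\subseteq D^I\times D$ and $E\subseteq D$ be closed, and let $a\in D^I$. Suppose that:*

1. *for every $e\in E$ and every $J\subseteq I$ with $|J|\le k-1$, some $p$ agreeing with $a$ on $J$ has $e\in Q[p]$;*
2. *some $p$ has $E\subseteq Q[p]$.*

*Then $g(b,e)\in Q[a]$ for all $g\in\operatorname{core}(F)$, $b\in Q[a]\cap E$ and $e\in E$.*

*Proof.* Let $E_m$ consist of those $e\in E$ such that, for every $J$ with $|J|\le m$, some $p$ agreeing with $a$ on $J$ has $e\in Q[p]$. These sets are closed and contain $b$. They decrease from $E_{k-1}=E$ to $Q[a]\cap E$.

Let $m\ge k-1$ and $|J|=m+1$. Split $J$ into $k$ nonempty blocks, and project $Q$ onto $J$ and its last coordinate. The projection satisfies (A) for $S=E_m$, because removing a block leaves at most $m$ nodes. It satisfies (B) by (2). Applying Lemma 2 for every such $J$ shows that $E_{m+1}$ is an ideal of $E_m$. Thus $Q[a]\cap E\trianglelefteq E$, and Lemma 3(2) applies. □

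### 4.2. Signatures

For a set $I$ of nodes and a node $i\notin I$, an *$(I,i)$-fork* of $R\subseteq D^n$ is a pair $(r_i,r'_i)$ where $r,r'\in R$ agree on $I$. Summarizing a relation by its small projections and its forks is the method of [7, 12]. We need forks along several orders of the nodes.

Place the nodes at the leaves of a balanced binary tree. For each node $z$, define an order $\pi_z$ as follows. It starts with $z$. Then, for each vertex on the path from $z$ to the root, it lists the leaves below that vertex's sibling in increasing order.

Call $(I,i)$ *monitored* if $I$ is the set of predecessors of $i$ in the natural order or in some $\pi_z$. Apart from the pairs with $I=\emptyset$, a pair coming from some $\pi_z$ is determined by a subtree and one of its leaves. So there are $O(n\log n)$ monitored pairs.

**Definition 4.** The *signature* of $R$ consists of its projections onto all sets of at most $k$ nodes and its $(I,i)$-forks for all monitored pairs.

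The signature grows with $R$, and it has $O(n^k+n\log n)$ possible entries.

In the setting of [12], nested closed sets with the same signature are equal. That fails here. What remains true is that two extensions with the same signature never make incompatible demands on the agent.

**Lemma 5.** *Let $R,R_0,R_1\subseteq D^n$ be closed sets with the same signature, and let $R\subseteq R_0\cap R_1$. A prefix that has a completion in $R_0$ and a completion in $R_1$ has one in $R_0\cap R_1$.*

*Proof.* It suffices to extend the prefix by one node. Let it be $a\in D^{[z-1]}$, and let $B_s$ be the set of values at node $z$ of its completions in $R_s$. We must show that $B_0\cap B_1\ne\emptyset$.

*Claim.* Let $b_0\in B_0$, $b_1\in B_1$ and $S=\langle b_0,b_1\rangle$. Then $B_0$ meets $\operatorname{core}(S)$. If $b_1\in\operatorname{core}(S)$, then $b_1\in B_0$.

Choose $g\in\operatorname{core}(F)$. If $b_1\in\operatorname{core}(S)$, use Lemma 3(3) to choose it with $g(b_0,b_1)=b_1$. Define
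$$c_0=b_1,\qquad c_{j+1}=g(b_0,c_j).$$
By Lemma 3, $c_j\in\operatorname{core}(S)$ for all $j\ge1$. If $b_1\in\operatorname{core}(S)$, then every $c_j$ equals $b_1$. So it is enough to prove that $c_n\in B_0$.

Take completions $u\in R_0$ and $v\in R_1$ of $a$ with $u_z=b_0$ and $v_z=b_1$. We move $u$ into $R$ one node at a time, following $\pi_z$, and apply the same moves to $v$. After $j$ moves the following will hold:

- $u\in R_0$ and $v\in R_1$;
- $u$ and $v$ agree with each other on $[z-1]$;
- $u_z=b_0$ and $v_z=c_j$;
- some $r\in R$ agrees with $u$ on the set $I$ of the first $j+1$ nodes of $\pi_z$.

Initially the last condition holds because $R$ and $R_0$ have the same projection onto $z$.

For a move, let $i$ be the next node of $\pi_z$ and put $E=\langle r_i,u_i\rangle$. Both $r$ and $u$ lie in $R_0$. So for every $e\in E$, some member of $R_0$ agrees with $u$ on $I$ and has value $e$ at $i$. Equality of the small projections now gives hypothesis (1) of Lemma 4 for the projection of $R$ onto $I\cup\{i\}$, at $u|_I$. The pair $(r_i,u_i)$ is an $(I,i)$-fork of $R_0$, and hence of $R$. This gives hypothesis (2).

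By Lemma 4, some member of $R$ agrees with $u$ on $I$ and has value $g(r_i,u_i)$ at $i$. Replace $u$ by $g(r,u)$ and $v$ by $g(r,v)$. The values of $u$ on $I$ do not change, and $r_z=b_0$. All four conditions therefore hold for $j+1$.

After $n-1$ moves we have $u\in R\subseteq R_1$. Thus $(b_0,c_{n-1})$ is a $([z-1],z)$-fork of $R_1$, and hence of $R_0$.

Apply Lemma 4 to the projection of $R_0$ onto $[z]$, at the original prefix $a$, with $E=\langle b_0,c_{n-1}\rangle\subseteq S$. The fork gives hypothesis (2). Hypothesis (1) holds for $b_0$ directly, and for $b_1$ because $R_0$ and $R_1$ have the same small projections. By closure it holds for all of $S$. We conclude that $c_n\in B_0$, which proves the claim.

Now choose $b_0\in B_0$ and $b_1\in B_1$ with $S=\langle b_0,b_1\rangle$ as small as possible. The claim with the two sides exchanged gives some $b_1'\in B_1\cap\operatorname{core}(S)$. By minimality, $\langle b_0,b_1'\rangle=S$. The claim for $b_0,b_1'$ then gives $b_1'\in B_0$. □

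### 4.3. The Algorithm

> **Algorithm 1** Learning to perform a task
>
> 1. Set $R=\emptyset$.
> 2. In each episode, call a completion $u$ of the prefix *quiet* if $\langle R\cup\{u\}\rangle$ has the same signature as $R$.
> 3. If there is a quiet completion, submit one that minimizes $|\langle R\cup\{u\}\rangle|$. Otherwise submit any completion.
> 4. If the teacher shows a trace $v$, replace $R$ by $\langle R\cup\{v\}\rangle$.

**Proposition 2.** *If there is no conflict of order $k$, Algorithm 1 makes $O(n^k+n\log n)$ mistakes.*

*Proof.* Since $R^*$ is closed, $R\subseteq R^*$ at all times. Suppose some valid completion $v$ is quiet. We show that the submitted completion $u$ is then valid.

Put $R_0=\langle R\cup\{u\}\rangle$ and $R_1=\langle R\cup\{v\}\rangle$. By Lemma 5, the prefix has a completion $u'\in R_0\cap R_1$. The set $\langle R\cup\{u'\}\rangle$ lies between $R$ and $R_0$, so $u'$ is quiet. By the choice of $u$,
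$$u\in R_0=\langle R\cup\{u'\}\rangle\subseteq R_1\subseteq R^*.$$
Consequently the trace shown after a mistake is never quiet, and each mistake adds an entry to the signature. □

This completes the proof of Theorem 1.

## 5. Examples with Boolean Libraries

### 5.1. Order Constraints

The loss in the lower bound comes from the Ruzsa–Szemerédi graphs used in its proof. We now show that some loss is real. Call a Boolean library *bijunctive* if its relations are conjunctions of clauses with at most two literals. Its definable relations then have the same form.

**Proposition 3.** *If a bijunctive library defines $\le$, then $\mathrm{RS}(n)\le B(n)=o(n^2)$.*

*Proof.* The lower bound is the construction in Proposition 1(2) for the switches $z\le p$ and $q\le z$. It uses one node per vertex.

For the upper bound, add a supplied node that always equals 1. An implication $\alpha\to\beta$ between literals is *true* if all valid traces satisfy it. It is *live* if all traces shown so far satisfy it. Live implications include the true ones, and are closed under transitivity and contraposition.

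The agent gives each implication weight 1 initially. It submits a completion that violates the least total weight of live implications. After a mistake it deletes the implications that the teacher violated, and doubles the weights of the remaining ones that it violated itself. Updates of this kind appear in [13, 14]. The weight gained is at most the weight deleted, so the total stays below $W=4(n+1)^2$.

Suppose that, for some $\gamma>0$ and arbitrarily large $n$, there is a run with at least $\gamma n^2$ mistakes.

*Structure of a mistake.* For each mistake $t$, choose a true implication $\alpha_t\to\beta_t$ that the agent violated. By passing to the contrapositive if necessary, assume that the teacher's trace makes $\alpha_t$ false.

Some literal $p_t$ made true by the prefix has $p_t\to\alpha_t$ live. Otherwise, the live consequences of $\neg\alpha_t$ would be consistent with the prefix. They would also be consistent with each other, since if not, the constant node would imply $\alpha_t$. Making them all true would repair $\alpha_t\to\beta_t$ and violate no new live implication, contrary to the agent's choice. In the same way, some literal $q_t$ made true by the prefix has $q_t\to\neg\beta_t$ live.

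Mistake $t$ deletes $p_t\to\alpha_t$. Say that it has *kind 0* if the teacher's trace makes $\beta_t$ false; then it also deletes $p_t\to\beta_t$. Otherwise it has *kind 1*, and it also deletes $q_t\to\neg\beta_t$.

*Many distinct implications.* The total weight of true implications never decreases. So at most $W/L$ mistakes double a true implication whose weight is at least $L$. Among the other mistakes, each implication is chosen at most $\lceil\log_2L\rceil$ times. Taking $L$ to be a large constant, we retain $\delta n^2$ mistakes of one kind with distinct implications, where $\delta>0$ depends only on $\gamma$. From now on we consider only these mistakes.

Let $G$ be the bipartite graph on two copies of the literals with edges $(\alpha_t,\beta_t)$. Apply the regularity lemma [18] with a constant $\varepsilon>0$. It divides each side into boundedly many parts so that all but $O(\varepsilon n^2)$ edges lie in *good* pairs of parts $(U,V)$. In a good pair, any subsets of sizes at least $\varepsilon|U|$ and $\varepsilon|V|$ are joined by an edge.

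Mark the following mistakes, taking all available ones when there are too few:

- for each literal $p$ and part $U$, the last $\lceil\varepsilon|U|\rceil$ with $p_t=p$ and $\alpha_t\in U$;
- in kind 0, for each $p$ and $V$, the first $\lceil\varepsilon|V|\rceil$ with $p_t=p$ and $\beta_t\in V$;
- in kind 1, for each $q$ and $V$, the last $\lceil\varepsilon|V|\rceil$ with $q_t=q$ and $\beta_t\in V$.

This marks $O(\varepsilon n^2)+O_\varepsilon(n)$ mistakes. For small $\varepsilon$ and large $n$, some unmarked mistake $t$ has its edge in a good pair $(U,V)$. Put
$$U'=U\cap\{\alpha_{t'}:t'>t,\ p_{t'}=p_t\}.$$
An implication is deleted only once, so these $\alpha_{t'}$ are distinct and $|U'|\ge\varepsilon|U|$. For each $\alpha\in U'$, the implication $p_t\to\alpha$ is still live after mistake $t$.

*Kind 0.* Put $V'=V\cap\{\beta_s:s<t,\ p_s=p_t\}$. As before, $|V'|\ge\varepsilon|V|$. So there is a true implication $\alpha\to\beta_s$ with $\alpha\in U'$ and $\beta_s\in V'$. The trace shown at mistake $s$ makes $\alpha$ true and $\beta_s$ false, a contradiction.

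*Kind 1.* Put $V'=V\cap\{\beta_s:s>t,\ q_s=q_t\}$. Again there is a true implication from $U'$ to $V'$. But $q_t\to\neg\beta$ survives mistake $t$ for every $\beta\in V'$. So the trace shown at mistake $t$ makes all of $U'$ true and all of $V'$ false, a contradiction. □

In particular, any better upper bound on the traces needed to learn order constraints is also an upper bound for the Ruzsa–Szemerédi problem.

### 5.2. All Boolean Libraries

We use Post's classification [15] in the clause form of [9]. Up to exchanging 0 and 1, every Boolean library satisfies one of the five descriptions in the table below. A *positive clause* is a disjunction of unnegated nodes.

**Theorem 2.** *Boolean libraries have the following optimal mistake bounds.*

| Library | $B(n)$ |
|---|---|
| All definable relations are affine over $\mathbb F_2$ | $\Theta(n)$ |
| All are conjunctions of equalities, unit clauses and positive clauses | $\Theta(n)$ |
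| Bijunctive, and $\le$ is definable | between $\mathrm{RS}(n)$ and $o(n^2)$ |
| All are conjunctions of constraints $u\le v$, unit clauses and positive clauses; both $\le$ and $u\vee v\vee z$ are definable | $\Theta(n^2)$ |
| Every Horn clause is definable | $2^{\Theta(n)}$ |

*Proof.* The linear lower bounds are Proposition 1(1). In the first row, the agent answers from the affine hull of the traces whenever it can. Each mistake raises the dimension of the hull. The third row is Proposition 3. In the last row, the clauses $p_1\wedge\dots\wedge p_m\to z$ and $p_1\wedge\dots\wedge p_m\to\neg z$ conflict for every $m$.

In the fourth row, the agent ignores positive clauses altogether. It keeps the constraints $u\le v$ and $u=0$ that all shown traces satisfy. These are preserved by coordinatewise maximum, so it can submit their largest solution extending the prefix, if there is one.

If some valid completion satisfies all the kept constraints, the agent's answer dominates it. The answer then satisfies every positive clause of the task and is valid. So each mistake removes one of $O(n^2)$ constraints. The same agent handles the second row with equalities in place of inequalities. There each mistake refines a partition of the nodes together with the constant 0, which happens at most $n$ times.

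For the quadratic lower bound, supply nodes $c_j,v_i$ and let the agent choose $z_{j,0},z_{j,1}$, for $i,j\le n/4$. Impose
$$c_j\vee z_{j,0}\vee z_{j,1}\qquad\text{and}\qquad z_{j,s_{ij}}\le v_i.$$
Prefix $(i,j)$ sets $v_i=c_j=0$ and all other supplied nodes to 1. This forces $z_{j,s_{ij}}=0$ and $z_{j,1-s_{ij}}=1$, and all other chosen nodes can be 0. Lemma 1 applies. □

The fourth row gives the separation stated in the introduction. An assignment with exactly $r$ zeros violates exactly one positive clause on $r$ distinct nodes. So if the library contains the clause of width $r$, these $\binom nr$ assignments can be declared valid or invalid independently. An agent that must predict validity can be forced to err on all of them. If the library contains every width, this number can be exponential in $n$, while $B(n)$ remains $\Theta(n^2)$.

## 6. Extensions

### 6.1. Sequences of Services

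The upper bound also applies when service outputs are interleaved with the agent's inputs. Number the nodes in order of appearance. Assume that the initial objects and the service responses never make a valid completion impossible. Assume also that the teacher steps in at the first call whose inputs do, and shows a valid trace that continues from just before that call.

The agent treats each call as an episode and takes its inputs from the completion computed by Algorithm 1. An intervention means that this completion was invalid. The proof of Proposition 2 then bounds the total number of interventions by $O(n^k+n\log n)$.

### 6.2. Randomized Agents

All our lower bounds hold, up to a constant factor, for the expected mistakes of a randomized agent. In Lemma 1, fix the agent's coins. A correct answer to prefix $t$ determines $s_t$. Hence $s$ can be recovered from the set of episodes with mistakes and the bits of those episodes.

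With $T=|\mathcal T|$, the number of vectors $s$ causing at most $T/10$ mistakes is therefore at most
$$\sum_{j\le T/10}\binom Tj2^j\le2^{0.6T}.$$
A uniformly random $s$ thus causes $\Omega(T)$ mistakes in expectation.

### 6.3. Larger Degrees

Arbitrarily large finite degrees occur already on $D=\{0,1\}^2$. Fix $m\ge1$. For $s\in\{0,1\}$, let $C_s(p_1,\dots,p_m,z)$ say that some $p_j$ has first bit 1 or that $z$ has second bit $s$. These relations form a conflict of order $m$. Fixing some of the $p_j$ to their on values gives conflicts of every smaller order.

Both relations are preserved by the operation on $2m+1$ arguments that applies "at least two ones" to first bits and majority to second bits. This operation returns $x$ whenever all but one of its arguments equal $x$. Apply it to the tuples $(a,b)$ and $(a^{\{j\}},b')$ of any switch of order $2m$. The result is $(a,b')$, so that switch belongs to no conflict. Thus $m<\kappa\le2m$.

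## 7. Related Work

The closest results concern algebras with few subpowers. Berman et al. [3] showed that cube terms govern the sizes of generating and independent sets in powers of a finite algebra. Idziak et al. [12] derived algorithms for learning the corresponding relations, building on Bulatov and Dalmau [7]. Chen and Valeriote [8] studied when the solutions of conjunctive queries can be predicted efficiently. All of these concern the whole relation.

The absence of a conflict is a weakening of having a cube term, and our appendix follows the plan of the reduction from cube terms to edge terms in [3]. The new difficulty is that a signature no longer determines a relation. Lemma 5 addresses this, and it applies even to libraries for which modeling needs exponentially many traces.

Without hidden nodes, the cost of modeling is tied to the non-redundancy and chain length of the library [4]. These two parameters were recently separated [6].

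Joshi et al. [13] study learning from demonstrations when many answers are correct, and prove bounds logarithmic in the size of the hypothesis class. Pour, Mansouri and Ben-David [16] characterize mistake bounds for abstract classes under several kinds of feedback, and Hanneke et al. [11] study the PAC setting. Theorem 1 evaluates the optimal growth rate for the classes that libraries of relations generate.

## 8. Conclusions

Over a finite domain, one integer determines the exponent of the number of traces needed to perform a task. That number can be exponentially smaller than the number needed to model the task. It also need not be a pure power of $n$, even for order constraints.

Three limitations remain. Algorithm 1 is not computationally efficient as stated. The domain must be finite, which excludes unbounded lists and numbers. Finally, although the upper bound also covers tasks without hidden nodes, the general lower bound uses hidden nodes to build its switches. We have not determined the exponent when they are forbidden.

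## Appendix A. Proof of Lemma 2

We weaken the requirements on a switch one step at a time, showing that no conflict appears at any step.

Let $Q\subseteq P_1\times\dots\times P_k\times Z$ and $S\subseteq Z$ be closed, and fix $a$. Call $p$ *free* for $S$ if $S\subseteq Q[p]$.

- For $0\le\ell\le k$, the pair $(Q,a)$ has *type $\ell$* for $S$ if (A) and (B) hold and there are off values $o_1,\dots,o_\ell$ such that $a^T$ is free for every nonempty $T\subseteq[\ell]$.
- For $\ell<k$, it has *type $\ell^+$* if, in addition, some $q$ that differs from $a$ at most in position $\ell+1$ is free.

Order the types as $0,0^+,1,1^+,\dots,k$. A type for $S$ is inherited by closed subsets of $S$.

Let $H(\tau,\tau')$ be the following statement: whenever $(Q,a)$ and $(Q',a')$ have types $\tau$ and $\tau'$ for $S$, and both $Q[a]$ and $Q'[a']$ meet $S$, they have a common element in $S$.

The statement $H(k,k)$ holds. Otherwise, restricting the last blocks of $Q$ and $Q'$ to $S$ would give a conflict of order $k$.

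**Operations for a type.** The *variables* of type $\ell$ are:

- $\rho$ and $\sigma_1,\dots,\sigma_k$;
- $\phi_0$ and $\phi_1$;
- $(T,0)$ and $(T,1)$ for each nonempty $T\subseteq[\ell]$.

Type $\ell^+$ also has $(T,0)$ and $(T,1)$ for $T=\{\ell+1\}$. The variables $\rho$, $\phi_0$ and $(T,0)$ are *low*, and the others are *high*.

A *$\tau$-operation* is an operation $f$ in the variables of type $\tau$ that satisfies the following identity for each $j\in[k]$:

> $(I_j)$ $f$ returns $x$ when $\phi_0=\phi_1=y_1$, $\sigma_j=y_2$, every $(T,i)$ with $j\in T$ equals $y_3$, and all other variables equal $x$.

Let $\hat f(x,y)$ be the result of setting the low variables to $x$ and the high ones to $y$.

**Lemma 6.**

1. *Let $f$ be a $\tau$-operation, and let $(Q,a)$ have type $\tau$ for $S$. Then $\hat f(b,e)\in Q[a]$ for all $b\in Q[a]\cap S$ and $e\in S$.*
2. *If $H(\tau,\tau')$ holds, there are a $\tau$-operation $f$ and a $\tau'$-operation $f'$ with $\hat f(x,y)=\hat f'(y,x)$.*

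*Proof.* (1) Give each variable a tuple of $Q$, with last entry $b$ if the variable is low and $e$ if it is high. For the first $k$ entries, use:

- $a$ for $\rho$;
- the witness from (A) for $\sigma_j$;
- the witness from (B) for $\phi_0$ and $\phi_1$;
- $a^T$ for $(T,i)$, or $q$ when $T=\{\ell+1\}$.

We call this the *standard substitution*. By the identities, $f$ returns $(a,\hat f(b,e))$.

(2) Let $F_4$ be the closed set of operations in the four variables $x,y_1,y_2,y_3$. For each variable of type $\tau$, form a tuple in $F_4^k\times F$. Its $j$th entry is the projection assigned to that variable in $(I_j)$. Its last entry is $x$ if the variable is low and $y$ if it is high. Let $Q$ be generated by these tuples, and put $a=(x,\dots,x)$.

Then $Q[a]$ is exactly the set of all $\hat f$ for $\tau$-operations $f$, and it contains $x$. Moreover, $(Q,a)$ has type $\tau$ for $F$. To get (A) for $e\in F$, apply $e$ to the tuples of $\rho$ and $\sigma_j$. The freeness conditions hold because $x$ and $y$ generate $F$.

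Construct $Q'$ from $\tau'$ in the same way, exchanging $x$ and $y$ in the last entry. A common element of $Q[a]$ and $Q'[a]$ gives $f$ and $f'$. □

**Lemma 7.** *Let $\tau^*$ be the type immediately after $\tau$. Then $H(\tau^*,\tau')$ implies $H(\tau,\tau')$.*

*Proof.* Take a $\tau^*$-operation $f$ and a $\tau'$-operation $f'$ from Lemma 6(2). Let $(Q,a)$ and $(Q',a')$ have types $\tau$ and $\tau'$ for $S$. Choose $b_0\in Q[a]\cap S$ and $b_1\in Q'[a']\cap S$. By Lemma 6(1),
$$c:=\hat f(b_0,b_1)=\hat f'(b_1,b_0)\in Q'[a']\cap S.$$
It suffices to find $b\in Q[a]\cap S$ such that $(Q,a)$ has type $\tau^*$ for $\langle b,c\rangle$. We can then apply $H(\tau^*,\tau')$ to that set. Below, standard tuples are taken for the pair $b_0,b_1$, and $m=\ell+1$.

*Case 1: $\tau=\ell$ and $\tau^*=\ell^+$.* Let $s\in Q$ be the standard tuple of $\sigma_m$. It has last entry $b_1$ and agrees with $a$ in every position except possibly $m$. Let $p$ be the witness from (B).

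Give $s$ to both $(\{m\},0)$ and $(\{m\},1)$, and give every other variable its standard tuple. All the identities apply, so $f$ returns a tuple $(a,b)$ with $b\in Q[a]\cap S$.

Next make a second substitution:

- $(p,b_0)$ for $\phi_0$ and $(\{m\},0)$;
- $(p,b_1)$ for $\phi_1$ and $(\{m\},1)$;
- $(a,b_0)$ for the other low variables;
- $s$ for the other high variables.

In each position $j\ne m$ the result is $a_j$, by $(I_m)$ with $y_1=y_3=p_j$ and $y_2=x=a_j$. The last entry is $c$. So we obtain $(q,c)\in Q$, where $q$ differs from $a$ at most in position $m$.

Now change the tuple of $(\{m\},0)$ to $(p,b_1)$. This leaves $q$ unchanged, and the last entries are now those of the first substitution. Hence $(q,b)\in Q$. So $q$ is free for $\langle b,c\rangle$, as required.

*Case 2: $\tau=\ell^+$ and $\tau^*=m$.* Here we take $b=b_0$. Let $q$ be the free tuple provided by type $\ell^+$. Define two sets of variables:
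$$X=\{\phi_0,\ \phi_1,\ \sigma_m,\ (\{m\},0),\ (\{m\},1)\},\qquad Y=X\cup\{(T,i):m\in T\}.$$
Setting $y_1=y_2=y_3=y$ in $(I_m)$ gives:

> $(*)$ $f$ returns $x$ when the variables in $Y$ equal $y$ and all others equal $x$.

Let $o_m$ be the value of $f$ when the variables in $X$ equal $q_m$ and all others equal $a_m$. Keep $o_1,\dots,o_\ell$ as they are. We show that $a^{T\cup\{m\}}$ is free for $\langle b_0,c\rangle$ for every $T\subseteq[\ell]$.

First let $T\ne\emptyset$ and $e\in S$. Substitute $(q,b_0)$ on $X$, $(a,b_0)$ on $Y\setminus X$, and $(a^T,e)$ outside $Y$. By $(*)$, the result has $o_j$ in each position $j\in T$ and has last entry $e$. It has $o_m$ in position $m$ and agrees with $a$ elsewhere. So $a^{T\cup\{m\}}$ is free for all of $S$.

Now let $T=\emptyset$. Substituting $(q,b_0)$ on $X$ and $(a,b_0)$ elsewhere gives $(a^{\{m\}},b_0)\in Q$.

To obtain $c$, use last entry $b_0$ on the low variables and $b_1$ on the high ones. For the first $k$ entries, use:

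- $q$ on $X$;
- $a$ for $\rho$;
- the witness from (A) for $\sigma_j$ with $j\ne m$;
- $a^{T'\setminus\{m\}}$ for $(T',i)$ with $T'\ne\{m\}$.

All these tuples lie in $Q$. In each position $j\ne m$, the identity $(I_j)$ gives $a_j$. Position $m$ gives $o_m$, and the last entry is $c$. So $(a^{\{m\}},c)\in Q$, which completes the case. □

Starting from $H(k,k)$, repeated use of Lemma 7 gives $H(0,k)$. By symmetry we have $H(k,0)$, and repeating the argument gives $H(0,0)$.

Lemma 6(2) now provides $0$-operations $f$ and $f'$ with $\hat f(x,y)=\hat f'(y,x)$. Put $w=\hat f$. Type 0 consists exactly of conditions (A) and (B). By Lemma 6(1), both $w(b,e)=\hat f(b,e)$ and $w(e,b)=\hat f'(b,e)$ lie in $Q[a]$. This proves Lemma 2. □
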